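# An exact local minimax bound for nonparametric discriminant procedures over Sobolev classes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We ask how small the cost of a nonparametric discriminant procedure for two groups $\Pi_1$ and $\Pi_2$ can be in large samples. Let $(X,\theta)$ take values in $R^p\times\{1,2\}$, with $P(\theta=j)=q_j$ and with conditional density $f_j$ of $X$ given $\theta=j$. A wrong assignment of a member of $\Pi_j$ costs $c_j>0$. The costs are known, and everything else has to be learned from a sample $Z^n$ of $n$ independent copies $(X_i,\theta_i)$. Put

$$f=q_1f_1+q_2f_2,\qquad D=c_1q_1f_1-c_2q_2f_2. \tag{1.1}$$

These two functions determine $P$, because

$$q_1f_1=\frac{c_2f+D}{c_1+c_2},\qquad q_2f_2=\frac{c_1f-D}{c_1+c_2}. \tag{1.2}$$

We identify a procedure with the set $H=H(Z^n)$ which it assigns to $\Pi_1$. The Bayes procedure is $H^*=\{D\ge0\}$. As in [9] and [17], errors are counted in a fixed compact set $\Omega$. The expected cost of misclassification (ECM) of $H$, given $Z^n$, then exceeds the Bayes ECM by

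$$\mathcal E(H)=\int_\Omega D(I_{H^*}-I_H)\,dx=\int_{\Omega\cap(H\triangle H^*)}|D|\,dx. \tag{1.3}$$

Wolverton and Wagner [19] and Li [13] estimated $D$ by kernel and by nearest neighbor (N. N.) density estimators. Their procedures are asymptotically optimal in the sense that the ECM converges to the Bayes ECM. Many procedures share this property (Stone [18]), so it does not say which one is best.

Two finer theories exist. The first gives minimax rates up to unspecified constants (Marron [15], Mammen and Tsybakov [14], Audibert and Tsybakov [1]). The second gives the leading constant of $E\mathcal E$ for particular kernel and N. N. procedures at fixed smooth densities ([3], [9], [10], [17]). The closest work is that of Samworth [17], who found the best weights among weighted N. N. procedures. In estimation under integrated squared error, the best constant among *all* estimators has been known since Pinsker [16] and Efromovich and Pinsker [5]. We know of no counterpart in nonparametric discrimination.

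In this paper we obtain one. Let $p\ge2$, and let $D$ range over an $L_2$-Sobolev ball of order $s>3/2$. We work near a distribution for which the gradient of $D$ does not vanish on the Bayes boundary. It is shown that, as first $n\to\infty$ and then the neighborhood shrinks, the minimax value of $E\mathcal E$ is

$$(\Gamma+o(1))\,n^{-(2s-1)/(2s-1+p)},$$

where $\Gamma$ is given explicitly by an integral over the boundary. A single procedure, which knows neither the order nor the radius of the ball, attains $\Gamma$ at every such distribution. No procedure which classifies $x$ only from the labels and the distances $|X_i-x|$ attains it. This applies in particular to the procedures of [13] and [17].

## 2. Main Results

We begin with the class of distributions. Write $\|\cdot\|$ for the $L_2$ norm and $\mathcal Fg(\zeta)=\int e^{-i\zeta\cdot x}g(x)\,dx$. Put

$$\|g\|_s^2=(2\pi)^{-p}\int|\zeta|^{2s}|\mathcal Fg|^2d\zeta,\qquad \beta=2s-1,\qquad r_n=n^{-\beta/(\beta+p)}.$$

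**Definition.** Let $f_0,D_0$ be the functions (1.1) of a distribution $P_0$. Let $S=\{x\in\Omega: D_0(x)=0\}$, and let $\sigma$ be surface measure. We call $P_0$ *regular* if

(a) $f_0$, $D_0$ and $\nabla D_0$ are bounded and continuous on $R^p$;

(b) $f_0>0$ and $\nabla D_0\ne0$ on $S$;

(c) $\sigma(S)>0$ and $\sigma(S\cap\partial\Omega)=0$.

For $L>\|D_0\|_s^2$ and $\delta>0$, let $\mathcal P_\delta$ consist of all $P$ with $D\in C^1$ and

$$\|D\|_s^2\le L,\qquad \sup_x\big(|f-f_0|+|D-D_0|+|\nabla D-\nabla D_0|\big)\le\delta. \tag{2.1}$$

The separate densities $f_1,f_2$ need not be smooth. This local form of the minimax problem follows Golubev [8].

Next we define the constant. For $\zeta=(\xi,\tau)\in R^{p-1}\times R$ and $\ell\ge0$, let

$$F(\xi,\ell)=\frac1{2\pi}\int\frac{|\zeta|^{2s}}{(\ell+|\zeta|^{2s})^2}\,d\tau,\qquad \lambda(\xi)=\inf\{\ell\ge0:F(\xi,\ell)\le1\}, \tag{2.2}$$

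$$m_*(\zeta)=\frac{\lambda(\xi)}{\lambda(\xi)+|\zeta|^{2s}},\qquad A=(2\pi)^{1-p}\int\lambda(\xi)\,d\xi. \tag{2.3}$$

The number $A$ depends only on $s$ and $p$. With $v=c_1c_2f_0$, $\omega=1/(2|\nabla D_0|)$ and $\Lambda=L-\|D_0\|_s^2$, put

$$\Gamma=\Big(1+\frac\beta p\Big)\Lambda^{p/(\beta+p)}\Big(A\int_Sv\,\omega^{1+p/\beta}d\sigma\Big)^{\beta/(\beta+p)}. \tag{2.4}$$

Now we describe the procedure. Let $W_i=c_1$ if $\theta_i=1$, and $W_i=-c_2$ otherwise. Split the sample into parts of sizes $n'=n-n''$ and $n''=\lfloor n/\log n\rfloor$. Fix a smooth radial function $\varphi$ with $0\le\varphi\le1$, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Enumerate the countable family $\mathcal M$ of functions

$$m(x,\zeta)=\varphi(l\zeta)+\{\varphi(\zeta/l)-\varphi(l\zeta)\}Q(x,\zeta), \tag{2.5}$$

where $l\ge2$ is an integer and $Q$ is a polynomial with rational coefficients, even in $\zeta$. Let $\mathcal FK_m(x,\cdot)=m(x,\cdot)$. As in Hall and Wand [11], we estimate the difference $D$ directly:

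$$D_{m,h}(x)=\frac1{n'h^p}\sum_{i\le n'}W_iK_m\Big(x,\frac{x-X_i}h\Big),\qquad H_{m,h}=\{D_{m,h}\ge0\}. \tag{2.6}$$

Let $l_n=\lceil\log n\rceil$. The candidates $H_1,H_2,\dots$ are the sets $H_{m,h}$ with $m$ among the first $l_n$ members of $\mathcal M$ and $h=e^{-i/l_n}$, $0\le i\le l_n^2$.

The second part of the sample is used to compare the candidates. Define $N_a$ by $\mathcal FN_a(\zeta)=\varphi(a\zeta)$, and put $I_{jk}=I_\Omega(I_{H_k}-I_{H_j})$. For $a,a'$ in $\{2^{-i}:0\le i\le\log_2n\}$, let

$$\Delta_{jk}(a)=\frac1{n''}\sum_{i>n'}W_i(N_a*I_{jk})(X_i),\qquad d_{jk}(a)=\frac{\log n}{\sqrt{n''}}\max_{a'\ge a}\|N_{a'}*I_{jk}\|+\frac{(\log n)^2}{n''}.$$

Following the method of Goldenshluger and Lepski [7], let $\hat\Delta_{jk}$ be the value of $\Delta_{jk}(a)$ at the smallest minimizer of

$$G_{jk}(a)=\max_{a'\le a}\big\{|\Delta_{jk}(a)-\Delta_{jk}(a')|-2d_{jk}(a')\big\}_++2d_{jk}(a).$$

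Our procedure $\hat H_n$ is the first candidate $H_j$ which minimizes $\max_k\hat\Delta_{jk}$. It depends only on $Z^n$, the costs and $\Omega$.

**THEOREM 1.** *Suppose that $p\ge2$, $s>3/2$, $P_0$ is regular and $\|D_0\|_s^2<L<\infty$.*

(i) *For every $\delta>0$ and all procedures $H=H(Z^n)$, which may depend on $P_0,s,L$ and $\delta$,*

$$\liminf_{n\to\infty}\ r_n^{-1}\sup_{P\in\mathcal P_\delta}E\,\mathcal E(H)\ge\Gamma. \tag{2.7}$$

(ii) *The procedure $\hat H_n$ satisfies*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ r_n^{-1}\sup_{P\in\mathcal P_\delta}E\,\mathcal E(\hat H_n)=\Gamma. \tag{2.8}$$

Call a procedure *distance based* if, for each $x$, $I_H(x)$ is a function of $(|X_i-x|,\theta_i)_{i\le n}$. This function may depend on $x$ and on $P_0,s,L,\delta$. Let a bar denote averaging over spheres centered at the origin, and put

$$V=(2\pi)^{-p}\|m_*\|^2,\qquad \bar V=(2\pi)^{-p}\|\bar m_*\|^2.$$

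**THEOREM 2.** *Under the assumptions of Theorem 1, $\bar V<V$. For distance based procedures, (2.7) holds with $\Gamma$ replaced by the larger constant $\Gamma(A+V)/(A+\bar V)$.*

The efficient kernel has Fourier transform $m_*$, with the $\tau$-axis normal to $S$. Thus it combines Pinsker's problem along the boundary with the optimal recovery of a point value (cf. Donoho [4]) across it. Its bandwidth is proportional to $|\nabla D_0(x)|^{1/\beta}n^{-1/(2s-1+p)}$. Unlike an N. N. radius, this does not vary with the local density $f_0(x)$. It is also of smaller order than the bandwidth $n^{-1/(2s+p)}$ suited to estimating $D$ in $L_2$.

## 3. The Proofs of Theorems

The proofs rest on six lemmas. The letters $C,c$ denote positive constants independent of $n$ and of $P$ in (2.1), where we may assume $\delta\le1$. By (1.2),

$$E\,Wg(X)=\int gD\,dx,\qquad E\,W^2g(X)=\int g\,\{c_1c_2f+(c_1-c_2)D\}\,dx.$$

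**LEMMA 3.1.** *The function $\lambda$ is continuous, has compact support, and $\lambda(0)>0$. Moreover $\bar V<V=\beta A/p$, and*

$$\frac1{2\pi}\int\frac{(1-m_*)^2}{|\zeta|^{2s}}\,d\tau\le1\quad\text{for all }\xi,\qquad (2\pi)^{-p}\int m_*\,d\zeta=A+V. \tag{3.1}$$

*Proof.* The function $F$ is continuous with values in $(0,\infty]$, decreases strictly to $0$ in $\ell$, and $F(\xi,0)=c|\xi|^{-\beta}$. This gives the first assertions, and $F(\xi,\lambda(\xi))\le1$ with equality where $\lambda>0$. The first integral in (3.1) is $F(\xi,\lambda(\xi))$. Also

$$(2\pi)^{-p}\int(m_*-m_*^2)\,d\zeta=(2\pi)^{1-p}\int\lambda F(\xi,\lambda)\,d\xi=A,$$

which proves the second part of (3.1).

Since $F(a\xi,a^{2s}\ell)=a^{-\beta}F(\xi,\ell)$, the set $\{F>t\}$ has volume $(2\pi)^{p-1}A\,t^{-1-p/\beta}$. Further, $\frac1{2\pi}\int m_*\,d\tau=\int_0^{\lambda(\xi)}F\,d\ell$. Therefore

$$A+V=(2\pi)^{1-p}\iint_{F>1}F\,d\ell\,d\xi=A\Big(1+\int_1^\infty t^{-1-p/\beta}dt\Big)=A\Big(1+\frac\beta p\Big).$$

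Finally, $m_*$ is continuous, positive on the $\tau$-axis and zero for large $|\xi|$. It is thus not radial, and $\bar V<V$. ∎

On $S$ put $\nu=\nabla D_0/|\nabla D_0|$, and let $O_x$ be any orthogonal map taking $\nu(x)$ to the last coordinate vector. Define

$$\gamma=\Big(\frac A\Lambda\int_Sv\,\omega^{1+p/\beta}d\sigma\Big)^{\beta/(\beta+p)},\qquad b(x)=\{\gamma/\omega(x)\}^{1/\beta}.$$

Substitution and Lemma 3.1 give

$$A\int_Sv\,b^{-p-\beta}d\sigma=\Lambda,\qquad \Gamma=(A+V)\int_S\omega v\,b^{-p}d\sigma=V\int_S\omega v\,b^{-p}d\sigma+\gamma\Lambda. \tag{3.2}$$

**LEMMA 3.2.** *If $u_n\in L_2$, $\sup_x|u_n|\to0$ and $\|u_n\|_s\le C$, then $\|D_0+u_n\|_s^2=\|D_0\|_s^2+\|u_n\|_s^2+o(1)$.*

*Proof.* In the cross term, approximate $|\zeta|^s\mathcal FD_0$ in $L_2$ by a smooth function with compact support away from $0$. The error is small uniformly in $n$. What remains is the integral of $u_n$ against a fixed Schwartz function, which tends to $0$. ∎

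For $z\in S$, take orthonormal coordinates $(y,t)$ with origin $z$ and $t$-axis along $\nu(z)$. For $\varepsilon\le1/4$, an *$\varepsilon$-box* at $z$ is a set $U=\{|y|<a,\ |t|<a\}$, $a\le\varepsilon/2$, on whose closure $f_0>0$ and

$$|\nabla D_0-\nabla D_0(z)|<\varepsilon|\nabla D_0(z)|.$$

Every function close enough to $D_0$ in $C^1(\bar U)$ satisfies the same inequality and has opposite signs on the faces $t=\pm a$. Its zero set in $U$ is then a graph $t=T(y)$ with $|\nabla T|\le2\varepsilon$.

For $g\in C^1$ with $g,\nabla g\in L_2$, put $[g]^2=\|g\|^2+2\|g\|\,\|\nabla g\|$. Integrating $\partial_t(g^2)$, we get

$$\int\sup_tg(y,t)^2dy\le[g]^2. \tag{3.3}$$

For $a\le1$, Plancherel's theorem gives

$$[g-N_a*g]^2\le3a^\beta\|g\|_s^2,\qquad [N_a*g]^2\le5a^{-1}\|g\|^2, \tag{3.4}$$

where the second bound holds for every $g\in L_2$.

**LEMMA 3.3.** *There is $\delta_0>0$ such that, for all $P\in\mathcal P_{\delta_0}$, all Borel sets $H$ and all $g$ as in (3.3),*

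$$\int_{\Omega\cap(H\triangle H^*)}|g|\,dx\le C\,\mathcal E(H)^{1/2}[g].$$

*Proof.* Cover $S$ by finitely many $1/4$-boxes. On the rest of $\Omega$ we have $|D|\ge c$ for small $\delta_0$, and the Cauchy–Schwarz inequality suffices there.

In a box, $|D(y,t)|\ge c|t-T(y)|$. If $l(y)$ is the length of the section of $\Omega\cap(H\triangle H^*)$ over $y$ in that box, it follows that $\int l^2dy\le4\mathcal E(H)/c$. The integral of $|g|$ is at most $\int l(y)\sup_t|g|\,dy$. Now apply Cauchy–Schwarz and (3.3). ∎

The next lemma shows that choosing among the candidates costs only a one-dimensional rate. The usual bound for selection by the empirical ECM has a remainder of order $n^{-2/3}$ (see Lecué [12]), which would be too large for $s\ge p+1/2$.

**LEMMA 3.4.** *Let $\kappa_n^2=(\log n)^3n^{-\beta/(\beta+1)}$. For large $n$ and all $P\in\mathcal P_{\delta_0}$, with probability at least $1-n^{-2}$,*

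$$\mathcal E(\hat H_n)^{1/2}\le\min_j\mathcal E(H_j)^{1/2}+C\kappa_n.$$

*Proof.* Condition on the first $n'$ observations, and put $e_j=\mathcal E(H_j)^{1/2}$. Then $\int DI_{jk}=e_j^2-e_k^2$. Lemma 3.3 and (3.4) give

$$|E\Delta_{jk}(a)-(e_j^2-e_k^2)|=\Big|\int(N_a*D-D)I_{jk}\Big|\le Ca^{\beta/2}(e_j+e_k),$$

$$\|N_a*I_{jk}\|=\sup_{\|g\|=1}\int I_{jk}\,(N_a*g)\le Ca^{-1/2}(e_j+e_k).$$

The summands of $\Delta_{jk}(a)$ are bounded by $C$ and have variance at most $C\|N_a*I_{jk}\|^2$. By Bernstein's inequality, $|\Delta_{jk}(a)-E\Delta_{jk}(a)|>d_{jk}(a)$ has probability at most $2e^{-c(\log n)^2}$. Hence, with probability at least $1-n^{-2}$, this happens for no $j,k,a$. We work on that event.

Drop the indices $j,k$, and let $B(a)$ be the largest absolute bias of $\Delta(a')$ for $a'\le a$. Since $d$ is nonincreasing, $G(a)\le2B(a)+2d(a)$. If $\hat a$ minimizes $G$, then

$$|\Delta(\hat a)-\Delta(a)|\le G(\hat a)+G(a)\le2G(a).$$

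So the error of $\hat\Delta$ is at most $5\{B(a)+d(a)\}$ for every $a$. Taking $a$ of order $n^{-1/(\beta+1)}$, we obtain

$$|\hat\Delta_{jk}-(e_j^2-e_k^2)|\le C\kappa_n(e_j+e_k)+C\kappa_n^2. \tag{3.5}$$

Let $e=e_i$ be the smallest of the $e_j$, and let $\hat H_n=H_j$. By (3.5), $\max_k\hat\Delta_{ik}\le C\kappa_ne+C\kappa_n^2$. By the choice of $j$, the same bound holds for $\hat\Delta_{ji}$. Using (3.5) again, $e_j^2-C\kappa_ne_j\le e^2+C\kappa_ne+C\kappa_n^2$, which gives $e_j\le e+C\kappa_n$. ∎

For $x\in S$ and $\nu=\nu(x)$, define

$$\mathcal V_m(x)=(2\pi)^{-p}\int m(x,\zeta)^2d\zeta,\qquad \mathcal B_m(x)=\sup_{\xi\perp\nu}\frac1{2\pi}\int\frac{\{1-m(x,\xi+\tau\nu)\}^2}{|\xi+\tau\nu|^{2s}}\,d\tau.$$

We use the same formula for $\mathcal V_m$ off $S$.

**LEMMA 3.5.** *Let $m\in\mathcal M$, $nh^{\beta+p}\to1$ and $\delta_n\to0$. For any $P=P_n\in\mathcal P_{\delta_n}$,*

$$\limsup_n r_n^{-1}E\,\mathcal E(H_{m,h})\le\int_S\omega v\,\mathcal V_m\,d\sigma+\Lambda\sup_S\omega\mathcal B_m. \tag{3.6}$$

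*Proof.* Write $\tilde D=D_{m,h}$ and $K=K_m$, and note that $r_n\sim h^\beta\sim(n'h^p)^{-1}$. Let $\Omega_1$ be the closed $1$-neighborhood of $\Omega$. For $x\in\Omega_1$, the function $K(x,\cdot)$ and its $x$-derivatives are Schwartz functions with uniform bounds, and $\int K(x,w)\,dw=1$. Hence

$$E\tilde D(x)=\int K(x,w)D(x-hw)\,dw\longrightarrow D_0(x)\quad\text{in }C^1(\Omega_1).$$

Since $\beta>2$, the quantity $nh^{p+2}$ grows like a power of $n$. Bernstein's inequality on a grid of polynomial size shows that $\tilde D-E\tilde D$ has $C^1(\Omega_1)$ norm at most $1/\log n$, outside an event of probability $O(n^{-2})$. That event is negligible because $\mathcal E\le c_1+c_2$.

*Reduction to the boundary.* Cover $S$ by finitely many $\varepsilon$-boxes $U_j$ at points $z_j$. Choose smooth $\alpha_j$ supported in $U_j$, with $\sum\alpha_j^2\le1$ everywhere and with equality near $S$. For large $n$, the signs of $D$ and $\tilde D$ agree on $\Omega\cap\{\sum\alpha_j^2<1\}$.

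In $U_j$, let $T$ and $\tilde T$ describe the zero sets of $D$ and $\tilde D$. Then $\tilde T-T\to0$ uniformly, and

$$|\tilde T-T|\le\frac{|\tilde D(y,T)|}{(1-\varepsilon)|\nabla D_0(z_j)|},\qquad \Big|\int_T^{\tilde T}|D|\,dt\Big|\le\frac{1+\varepsilon}2|\nabla D_0(z_j)|(\tilde T-T)^2.$$

Let $\int_j$ denote integration in $y$ over the base of $U_j$, with the integrand evaluated at $(y,T(y))$. With $B=E\tilde D-D$, we obtain

$$E\,\mathcal E(H_{m,h})\le(1+C\varepsilon)\sum_j\omega(z_j)\int_j(\alpha_j^2+o(1))\,(\operatorname{Var}\tilde D+B^2)+o(r_n). \tag{3.7}$$

*Variance.* On these graphs $r_n^{-1}\operatorname{Var}\tilde D\le v\mathcal V_m+o(1)$ uniformly, and the graphs converge uniformly to those of $D_0$. Since $dy\le d\sigma$, the variance contributes at most the first term of (3.6) when $n\to\infty$ and then $\varepsilon\to0$.

*Bias.* Since $m(x,\zeta)=1$ near $\zeta=0$, for large $n$ the bias does not change if $D$ is replaced by $u=D-N_{\sqrt h}*D_0$. By Lemma 3.2, $\limsup\|u\|_s^2\le\Lambda$.

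Fix $a\le1$ so small that $m(x,\zeta)=0$ whenever $\varphi(a\zeta)\ne1$. Define $u_s$ and $k$ by

$$\mathcal Fu_s=|\zeta|^s\mathcal Fu,\qquad \mathcal Fk(x,\cdot)(\zeta)=\{m(x,\zeta)-\varphi(a\zeta)\}|\zeta|^{-s}.$$

Then $k(x,\cdot)$ is a real even Schwartz function depending smoothly on $x$. We have $B=B_1+B_2$, where

$$B_1(x)=h^{s-p}\int k\Big(x,\frac{x-x'}h\Big)u_s(x')\,dx',\qquad B_2=N_{ah}*u-u.$$

Apply (3.3) and (3.4) in one fixed cover of $S$ by $1/4$-boxes. This gives $\sum_j\omega(z_j)\int_j\alpha_j^2B_2^2\le C(ah)^\beta$, with $C$ independent of $a$ and of small $\varepsilon$.

For $B_1$ we need a crude estimate first. If $|k'(x,w)|\le\eta(1+|w|)^{-p-1}$, then Cauchy–Schwarz and integration in $y$ give

$$\int_j\Big|h^{s-p}\int k'\Big(x,\frac{x-x'}h\Big)g(x')\,dx'\Big|^2\le C\eta^2h^\beta\|g\|^2. \tag{3.8}$$

In particular $\int_jB^2=O(r_n)$, so the $o(1)$ in (3.7) is negligible.

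Put $k_j=k(z_j,\cdot)$ and define

$$\mathcal T_jg(y)=h^{1/2-p}\int k_j\Big(\frac{(y,T(y))-x'}h\Big)g(x')\,dx'.$$

We apply (3.8) to each term on the right of

$$\alpha_j(x)k(x,w)-k_j(w)\alpha_j(x')=\{\alpha_j(x)-\alpha_j(x')\}k(x,w)+\{k(x,w)-k_j(w)\}\alpha_j(x'),$$

where $x'=x-hw$. It follows that $h^{-\beta/2}\alpha_jB_1$ differs from $\mathcal T_j(\alpha_ju_s)$, in $L_2(dy)$, by at most $C\varepsilon\|\alpha_ju_s\|+o(1)$.

The operator $\mathcal T_j\mathcal T_j^*$ has kernel

$$h^{1-p}(k_j*k_j)\Big(\frac{y-y'}h,\frac{T(y)-T(y')}h\Big).$$

Since $|\nabla T|\le2\varepsilon$, replacing the last argument by $0$ changes this kernel by at most $C\varepsilon h^{1-p}(1+|y-y'|/h)^{-p}$. The operator norm thus changes by at most $C\varepsilon$. The new kernel is a convolution kernel in $y$, with multiplier

$$\frac1{2\pi}\int\mathcal Fk_j(h\xi,\tau)^2d\tau\le\mathcal B_m(z_j),$$

because $|m-\varphi(a\,\cdot)|\le|m-1|$. Since $\sum_j\|\alpha_ju_s\|^2\le\|u\|_s^2$, we conclude that

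$$\limsup_n h^{-\beta}\sum_j\omega(z_j)\int_j\alpha_j^2B_1^2\le\Big(\sup_S\omega\mathcal B_m+C\varepsilon\Big)\Lambda.$$

Here $C$ depends on $m$ and $a$, but not on the cover. Combine $B_1$ and $B_2$ by the triangle inequality, and let $\varepsilon\to0$ and then $a\to0$. This proves (3.6). ∎

**LEMMA 3.6** (Boucheron, Lugosi and Massart [2], Theorem 6.10). *Let $\eta$ have independent coordinates in $[0,1]$, and let $g$ be convex and $1$-Lipschitz for the Euclidean norm. Then $P\{g(\eta)>Eg(\eta)+t\}\le e^{-t^2/2}$ for $t>0$.*

**The proof of the upper bound in (2.8).**

For $x\in S$ put $m^o(x,\zeta)=m_*(b(x)O_x\zeta)$. This function does not depend on the choice of $O_x$. It is continuous in $(x,\zeta)$ and even in $\zeta$. By scaling and (3.1),

$$\mathcal V_{m^o}=Vb^{-p},\qquad \mathcal B_{m^o}\le b^\beta=\gamma/\omega.$$

So by (3.2), the right side of (3.6) is at most $\Gamma$ for $m^o$.

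Now take $Q=m^o$ in (2.5). This increases $\mathcal V$ by at most $Cl^{-p}$ and $\mathcal B$ by at most $Cl^{-\beta}$. Indeed, $1-m=\{1-\varphi(l\zeta)\}(1-m^o)$ for $|\zeta|\le l$, and $0\le m\le m^o$ for $|\zeta|\ge2/l$. With $l$ fixed, approximate $m^o$ uniformly on $S\times\{1/l\le|\zeta|\le2l\}$ by rational polynomials which are even in $\zeta$. For any $\varepsilon>0$, we thus find $m\in\mathcal M$ for which the right side of (3.6) is at most $\Gamma+\varepsilon$.

For large $n$ the candidates include $H_{m,h}$ with this $m$ and with $nh^{\beta+p}\to1$. Since $p\ge2$, we have $\kappa_n^2=o(r_n)$. Lemmas 3.4 and 3.5 then give

$$\limsup_n r_n^{-1}E\,\mathcal E(\hat H_n)\le\Gamma+\varepsilon$$

along every sequence $P_n\in\mathcal P_{\delta_n}$ with $\delta_n\to0$. A diagonal argument shows that the left side of (2.8) is at most $\Gamma$. Equality will follow from (2.7).

**The proof of (2.7).**

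Put $h=n^{-1/(\beta+p)}$ and $\rho=r_n^{1/2}=h^{\beta/2}$. Then $n\rho^2h^p=1$, and $\rho/h$ is a negative power of $n$. Fix $\varepsilon>0$.

*Step 1: two test functions.* For $\psi$ on $R^p$ and $\chi$ on $R^{p-1}$, let

$$\Phi(y,t)=\int\chi(y')\psi(y-y',t)\,dy'.$$

If $\mathcal F\psi=\sqrt\lambda/(\lambda+|\zeta|^{2s})$ and $\mathcal F\chi=\sqrt\lambda$, then $\psi\in L_2$ and $\mathcal F\Phi=m_*$. Lemma 3.1 gives

$$\|\psi\|_s^2=\|\chi\|^2=A,\qquad \Phi(0)=A+V,\qquad \|\Phi\|^2=V,\qquad \|\bar\Phi\|^2=\bar V. \tag{3.9}$$

In general,

$$|\Phi(0)|\le C\|\chi\|(\|\psi\|+\|\psi\|_s),\qquad \|\Phi\|\le\|\psi\|\sup|\mathcal F\chi|,$$

and $\|\Phi\|\le C_\psi\|\chi\|$ when $\psi\in C_c^\infty$. So we can approximate first $\psi$ and then $\chi$. We obtain real functions $\psi,\chi\in C_c^\infty$, depending on $y$ only through $|y|$, for which each equality in (3.9) holds within $\varepsilon$ and $\|\psi\|_s^2<A$. We use these from now on, and extend $\chi$ radially to $R^p$.

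For $z\in S$, with $v=v(z)$ and $b=b(z)$, put

$$\psi_z(x)=v^{1/2}b^{1/2-p}\psi(O_zx/b),\qquad \chi_z(x)=b^{(1-p)/2}\chi(x/b).$$

Then

$$\Phi_z(x):=\int_{\nu(z)^\perp}\chi_z(y)\psi_z(x-y)\,dy=v^{1/2}b^{-p/2}\Phi(O_zx/b).$$

*Step 2: the prior.* Cut $S$ into cells $S_j$ by a cubic grid of mesh $h/\log n$. Choose $z_j\in S_j$, and put $\mu_j=\sigma(S_j)/h^{p-1}$. Any ball of radius $O(h)$ contains $O((\log n)^p)$ of the points $z_j$, and their weights $\mu_j$ have a bounded sum.

Let the $\eta_j$ be i.i.d. with a smooth, even, compactly supported density $\phi$ of variance $1$ and Fisher information $\mathcal I\le1+\varepsilon$. Define

$$u(x)=\rho\sum_j\eta_j\mu_j^{1/2}\psi_{z_j}\Big(\frac{x-z_j}h\Big). \tag{3.10}$$

Uniformly in $\eta$,

$$|u|+h|\nabla u|\le C\rho(\log n)^{p/2}=o(h),$$

and $u$ vanishes outside an $O(h)$-neighborhood of $S$. By (1.2), the pair $f=f_0$, $D=D_0+u$ therefore defines a distribution $P_\eta$ for large $n$. Write $\mathbf E$ for expectation over both $\eta$ and $Z^n$.

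By independence and (3.2),

$$\mathbf E\|u\|_s^2=\sum_j\sigma(S_j)\|\psi_{z_j}\|_s^2\longrightarrow\|\psi\|_s^2\int_Sv\,b^{-p-\beta}d\sigma<\Lambda.$$

For integers $k\ge0$, Cauchy–Schwarz in (3.10) gives $\|u\|_k^2\le C\rho^2h^{p-2k}|\eta|^2$. Hölder's inequality extends this to $k=s$. So the convex function $\eta\mapsto\|u\|_s$ has Lipschitz constant at most $Ch^{(p-1)/2}$.

By Lemmas 3.6 and 3.2, $P_\eta\in\mathcal P_\delta$ except with probability $\exp(-ch^{1-p})=o(r_n)$. Hence

$$\sup_{P\in\mathcal P_\delta}E\,\mathcal E(H)\ge\mathbf E\,\mathcal E(H)-o(r_n). \tag{3.11}$$

*Step 3: reduction to segments.* Choose finitely many disjoint compact subsets of $S\setminus\partial\Omega$, each lying in one $1/4$-box, whose union $S'$ satisfies $\sigma(S\setminus S')<\varepsilon$. For $z\in S'$, let $e$ be the unit vector along the axis of the corresponding box, and put $g=e\cdot\nabla D_0(z)\ge c$.

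Fix a large $M$, and put $x_t=z+\rho te$ for $|t|\le M$. For large $n$ these segments are disjoint and lie in $\Omega$. On them the volume element is $\rho\,(\nu\cdot e)\,d\sigma\,dt$.

On the segment through $z$ we have $e\cdot\nabla D=g+o(1)$, uniformly in $\eta$. Let $T=T(\eta)$ be the root of $t\mapsto D(x_t)$. If there is none, put $T=-M$ when $D>0$ and $T=M$ when $D<0$. Then $T$ is Lipschitz in $\eta$, and

$$|D(x_t)|\ge\rho(g-o(1))|t-T|.$$

Taking $t=0$ and using $\mathbf E\,u(z)^2\le C\rho^2$, we see that $|T|=M$ has probability at most $C/M^2$.

Put $\hat T=M-\int_{-M}^MI_H(x_t)\,dt$. Since $\hat T-T=\int(I_{H^*}-I_H)(x_t)\,dt$, the wrongly classified $t$ on one side of $T$ have measure at least $|\hat T-T|$. Consequently

$$\rho\int_{-M}^M|D|\,I_{H\triangle H^*}(x_t)\,dt\ge\tfrac12r_n(g-o(1))(\hat T-T)^2. \tag{3.12}$$

*Step 4: the information inequality.* Fix $z\in S'$. We use van Trees' argument (see Gill and Levit [6]) in the direction

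$$\partial=\sum_ja_j\frac\partial{\partial\eta_j},\qquad a_j=\mu_j^{1/2}\chi_z\Big(\frac{z_j-z}h\Big).$$

Since $S$ is a $C^1$ surface near $z$, the masses $\mu_j$ placed at $(z_j-z)/h$ converge vaguely to Lebesgue measure on $\nu(z)^\perp$. Thus

$$\sum_ja_j^2\to\|\chi\|^2,\qquad \rho^{-1}\partial u(z+hx)\to\Phi_z(x).$$

The second convergence is uniform in $x$, with supports in a fixed ball. By implicit differentiation, $\partial T=-\Phi_z(0)/g+o(1)$ on $\{|T|<M\}$. Elsewhere $\partial T=0$ almost everywhere.

The score of $(\eta,Z^n)$ in this direction is $Y_0+Y_1$, where

$$Y_0=\sum_ja_j\frac{\phi'}\phi(\eta_j),\qquad Y_1=\sum_i\partial\log P_\eta(\theta_i\mid X_i).$$

Integration by parts gives

$$\mathbf E\,(\hat T-T)(Y_0+Y_1)=\mathbf E\,\partial T. \tag{3.13}$$

For a continuous compactly supported $\Psi$, define

$$Y(\Psi)=\rho\sum_i\Big\{W_i\Psi\Big(\frac{X_i-z}h\Big)-E_\eta W_i\Psi\Big(\frac{X_i-z}h\Big)\Big\}.$$

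It has mean zero given $\eta$, so it is uncorrelated with $Y_0$. Also $\mathbf EY(\Psi)^2\to v(z)\|\Psi\|^2$.

By (1.2), the $i$-th term of $Y_1$ is $\partial u/(c_2f_0+D)$ if $\theta_i=1$, and $-\partial u/(c_1f_0-D)$ otherwise, evaluated at $X_i$. In both cases it equals

$$\rho\Big\{\frac{W_i}{v(z)}\Phi_z\Big(\frac{X_i-z}h\Big)+o(1)\,I(|X_i-z|\le Ch)\Big\},$$

and it has mean zero given $\eta$. Therefore $Y_1-Y(\Phi_z)/v(z)\to0$ in mean square, and

$$\mathbf E(Y_0+Y_1)^2\to\mathcal I\|\chi\|^2+\|\Phi\|^2.$$

Cauchy–Schwarz in (3.13) now yields

$$\liminf_n\mathbf E(\hat T-T)^2\ge\Big(1-\frac C{M^2}\Big)^2\frac{v\,b^{-p}}{g^2}\cdot\frac{\Phi(0)^2}{\mathcal I\|\chi\|^2+\|\Phi\|^2}. \tag{3.14}$$

Integrate (3.12) against $(\nu\cdot e)\,d\sigma$, and note that $(\nu\cdot e)/(2g)=\omega$. By (3.14) and Fatou's lemma,

$$\liminf_n r_n^{-1}\mathbf E\,\mathcal E(H)\ge\Big(1-\frac C{M^2}\Big)^2\frac{\Phi(0)^2}{\mathcal I\|\chi\|^2+\|\Phi\|^2}\int_{S'}\omega v\,b^{-p}d\sigma. \tag{3.15}$$

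Let $M\to\infty$ and then $\varepsilon\to0$. By (3.9) and (3.2), the right side tends to $\Gamma$. Together with (3.11), this proves (2.7) and completes the proof of Theorem 1. ∎

**The proof of Theorem 2.**

We keep the preceding construction and put $\Psi=\Phi_z-\bar\Phi_z$. This function has mean zero on every sphere about the origin. We claim that, for a distance based procedure,

$$\mathbf E\,(\hat T-T)Y(\Psi)\to0. \tag{3.16}$$

Since $Y(\Psi)$ has mean zero given $\eta$, it suffices to show that $\mathbf E\,I_H(x_t)Y(\Psi)\to0$ uniformly in $|t|\le M$. Because $|x_t-z|=o(h)$, replacing $z$ by $x_t$ in the definition of $Y(\Psi)$ changes it by $o(1)$ in mean square. Make this replacement, and condition on $\eta$ and on $(|X_i-x_t|,\theta_i)_{i\le n}$. This fixes $I_H(x_t)$.

By (1.2), each of $q_1f_1$ and $q_2f_2$ is a positive constant times $1+o(1)$ within distance $Ch$ of $z$, uniformly in $\eta$. The conditional mean of $\Psi((X_i-x_t)/h)$ is therefore $o(1)\,I(|X_i-x_t|\le Ch)$. Given $\eta$, the conditional mean of $Y(\Psi)$ is thus a centered sum of independent terms, with variance $o(n\rho^2h^p)=o(1)$. This proves (3.16).

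Since $|\hat T-T|\le2M$, we may now replace $Y_1$ in (3.13) by $Y(\bar\Phi_z)/v(z)$, with an error $o(1)$. Hence (3.14) and (3.15) hold with $\|\bar\Phi\|^2$ in place of $\|\Phi\|^2$. By (3.9) and (3.2), the resulting bound is $\Gamma(A+V)/(A+\bar V)$. The inequality $\bar V<V$ is part of Lemma 3.1. ∎

The restriction to $\Omega$ serves to exclude the tails, where $D$ is small. The lower bounds hold a fortiori for the ECM over all of $R^p$. Suppose that $D_0<0$ on $\partial\Omega$, and that $P_0$ and the members of the class satisfy $D\le0$ outside $\Omega$. Then (3.10) preserves this condition, so Theorem 1 holds for the total ECM, with $\hat H_n\cap\Omega$ as the procedure.

The assumption $p\ge2$ was used for the concentration of $\|u\|_s$ and for $\kappa_n^2=o(r_n)$. The assumption $s>3/2$ makes the perturbations and the estimation errors small in $C^1$. We make no claim when $p=1$, when $s\le3/2$, or when $\nabla D_0$ vanishes on the boundary.
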